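# STRONGLY CONVERGENT METHODS FOR TWO EQUILIBRIUM PROBLEMS WHICH NEED NOT HAVE A COMMON SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Hien proved weak convergence of a method for a monotone and a pseudomonotone equilibrium problem in a Hilbert space, assuming that the two problems have a common solution. We give a method which stores four half-spaces and requires only that each problem be solvable. Under the conditions on the bifunctions in their main theorem, it converges strongly to the nearest common solution whenever there is one. Suppose there is none, but a bounded set containing one of the solution sets is known. Then it converges strongly to a pair of solutions whose distance is within a prescribed factor $1+\varepsilon$ of the least possible. For deterministic methods using values, subgradients, resolvents and sublevel projections, neither $\varepsilon$ nor the bound can be dropped. On separable feasible sets the method also applies to pseudomonotone variational inequalities with merely hemicontinuous mappings, through a Minty lemma for arbitrary dense sets of test points.

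*2020 Mathematics Subject Classification.* 65K15, 90C33, 47J25.

*Key words and phrases.* Equilibrium problems, pseudomonotone, best approximation pair, hemicontinuous, strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$. Every bifunction $h:C\times C\to\mathbb R$ is assumed to satisfy $h(x,x)=0$, with $h(x,\cdot)$ convex and lower semicontinuous. The equilibrium problem of Blum and Oettli [4] reads

$$\text{Find } x^*\in C \text{ such that } h(x^*,y)\ge0 \text{ for all } y\in C.\qquad EP(h,C)$$

We write $S_h$ for its solution set. Given two bifunctions $F$ and $f$, Anh and Hien [2] studied the problem

$$\text{Find } x^*\in S_F\cap S_f. \tag{1.1}$$

Their motivating example is the simultaneous minimization of two functions $g_1,g_2$, where $F(x,y)=g_1(y)-g_1(x)$ and $f(x,y)=g_2(y)-g_2(x)$. Two objectives seldom have a common minimizer, and one rarely knows in advance whether they do. We therefore put

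$$d:=\operatorname{dist}(S_F,S_f)=\inf\{\|x-y\|:x\in S_F,\ y\in S_f\}$$

and consider, for a given $\varepsilon\ge0$, the problem

$$\text{Find } (\bar x,\bar y)\in S_F\times S_f \text{ such that } \|\bar x-\bar y\|\le(1+\varepsilon)d. \tag{1.2}$$

The number $d$ is unknown. Since the tolerance is relative, (1.2) is exactly (1.1) whenever (1.1) is solvable. A solution of (1.2) with $\varepsilon=0$ is called a *best pair*.

A bifunction $h$ is said to be

- *monotone* if $h(x,y)+h(y,x)\le0$;
- *pseudomonotone* if $h(x,y)\ge0$ implies $h(y,x)\le0$;
- *of Lipschitz type* with constants $c_1,c_2>0$ if $h(x,y)+h(y,z)\ge h(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$,

in each case for all $x,y,z\in C$.

In [2, Theorem 3.1], $F$ is monotone and $f$ is pseudomonotone, of Lipschitz type and weakly continuous. A resolvent step for $F$ alternates with an extragradient step for $f$, and the iterates converge weakly provided that $S_F\cap S_f\ne\emptyset$. Hybrid methods later gave strong convergence for finitely many problems [15, 16], again assuming a common solution. For a single problem with a Minty solution, strong convergence is known without monotonicity [10], and also without joint weak continuity [11].

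The assumption of a common solution matters. Take $C=[-1,1]$, $g_1(x)=\frac12(x-1)^2$ and $g_2(x)=\frac12(x+1)^2$. With unit step sizes, the iterates of [2] tend to $-1/3$, which solves neither problem. For disjoint convex sets, the classical method of Cheney and Goldstein [8] needs the projections onto both sets, which are not available here. The methods of [1, 7] dispense with these projections in Euclidean spaces, for polyhedra and under strict convexity assumptions respectively.

This paper proves the following results for two solvable problems.

1. Algorithm 2.1 converges strongly to a solution of (1.2), for any $\varepsilon>0$, if (1.1) is solvable or a bounded set containing $S_F$ is known (Theorem 3.1). This covers every problem treated in [2, Theorem 3.1]. For bounded $C$ it removes the assumption $S_F\cap S_f\neq\emptyset$.
2. Under the same hypotheses, a restarted version converges weakly to the best pair when that pair is unique (Theorem 3.2).
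3. These statements are sharp for the deterministic methods defined in Section 3. No such method always converges to a best pair, even on a box in $\mathbb R^3$. Uniqueness does not give strong convergence, and the bound on $S_F$ cannot be omitted (Theorem 3.4).
4. If $C$ is separable, the Lipschitz-type and weak continuity conditions can be replaced by norm continuity in the first variable. For variational inequalities, continuity along segments is enough (Theorem 4.1), even if $C$ has no interior points.

We are not aware of earlier versions of Theorems 3.1 and 3.4, or of Lemma 2.6, on which item 4 rests. Results on Minty's inequality over dense sets in [19, 20] use stronger, segment-wise notions of density. We claim no rate of convergence.

Several tools are borrowed. The anchored projection is Haugazeau's (see [3]), and the aggregation of cuts comes from level bundle methods [18]. Raising a level once it has been shown infeasible is used in bilevel optimization [12]. Projections onto sublevel sets of a bifunction appear in [17], and controls with bounded gaps go back to [6]. The negative results combine the resisting oracle of [21] with a switching argument of the kind introduced in [13].

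## 2. Preliminaries

We denote weak and strong convergence by $\rightharpoonup$ and $\to$. For a nonempty closed convex set $D$, let $N_D$ be its normal cone and $Pr_D$ the projection onto it. Then

$$\|x-y\|^2\ge\|x-Pr_D(x)\|^2+\|Pr_D(x)-y\|^2\quad\forall x\in\mathcal H,\ y\in D. \tag{2.1}$$

A mapping $A:C\to\mathcal H$ is *hemicontinuous* if $s\mapsto\langle A(u+s(v-u)),w\rangle$ is continuous on $[0,1]$ for all $u,v\in C$ and $w\in\mathcal H$. It is *pseudomonotone* if the bifunction $\langle A(x),y-x\rangle$ is pseudomonotone.

We assume that $S_F$ and $S_f$ are nonempty, and that each $h\in\{F,f\}$ satisfies **one** of the following conditions. The condition may differ for $F$ and $f$.

$(B_1)$ $h$ is monotone and
$$\limsup_{s\to0^+}h(x+s(z-x),y)\le h(x,y)\quad\forall x,y,z\in C. \tag{2.2}$$

$(B_2)$ $h$ is pseudomonotone and of Lipschitz type, and each $h(\cdot,y)$ is sequentially weakly upper semicontinuous.

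$(B_3)$ $h$ is pseudomonotone, $C$ is separable, and either

- (i) each $h(\cdot,y)$ is norm continuous, or
- (ii) there is a hemicontinuous $A:C\to\mathcal H$ with $h(x,y)\ge\langle A(x),y-x\rangle$ for all $x,y\in C$.

In [2, Theorem 3.1], $F$ satisfies $(B_1)$ and $f$ satisfies $(B_2)$. In the linesearch result [2, Theorem 3.7], $f$ satisfies $(B_3)$(i) if $C$ is separable.

To each condition we attach mappings $T_k^h:\mathcal H\to C$, $k\ge0$.

Under $(B_1)$, fix $\beta>0$ and let $T_k^h(x)=J_\beta(x)$ be the point $t\in C$ such that
$$h(t,y)+\tfrac1\beta\langle y-t,t-x\rangle\ge0\quad\forall y\in C.$$

Under $(B_2)$, fix $0<\lambda<1/\max\{2c_1,2c_2\}$ and let $T^h_k(x)=t$, where
$$\begin{aligned}u&=Pr_C(x),\\ v&=\operatorname{argmin}\{\lambda h(u,y)+\tfrac12\|y-u\|^2:y\in C\},\\ t&=\operatorname{argmin}\{\lambda h(v,y)+\tfrac12\|y-u\|^2:y\in C\}.\end{aligned} \tag{2.3}$$

Under $(B_3)$, fix any dense sequence $\{q^n\}_{n\ge0}$ in $C$, let $\nu(k)$ be the exponent of $2$ in $k+1$, and put
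$$T_k^h=Pr_{L_h(q^{\nu(k)})},\qquad L_h(q):=\{y\in C:h(q,y)\le0\}.$$
The set $L_h(q)$ is closed and convex and contains $q$. Each value $n$ is taken by $\nu$ once in any $2^{n+1}$ consecutive steps.

We also use the sets
$$W(x,t):=\{u\in\mathcal H:\|u-t\|\le\|u-x\|\},\qquad E(r):=\{(x,y)\in\mathcal H^2:\|x-y\|\le r\}.$$
The first is a closed half-space, where $\mathcal H$ itself counts as a half-space.

**Algorithm 2.1.**

*Step 0.* Choose $x^0\in C$, $\varepsilon>0$ and a closed convex set $K\supseteq S_F$. The choices $K=C$ and $K=\mathcal H$ are always allowed. Set $z^0=(x^0,x^0)$, $C_0=D_0=\mathcal H$, $r_{-1}=0$ and $k=0$.

*Step 1.* Compute $\ell_k=\operatorname{dist}(K\cap C_k,D_k)$ and put
$$r_k=\begin{cases}r_{k-1}&\text{if }\ell_k<r_{k-1},\\(1+\varepsilon)\ell_k&\text{otherwise.}\end{cases}$$

*Step 2.* Compute $z^k=(x^k,y^k)=Pr_{(C_k\times D_k)\cap E(r_k)}(z^0)$, together with multipliers $a^k\in N_{C_k}(x^k)$ and $b^k\in N_{D_k}(y^k)$ such that
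$$z^0-z^k-(a^k,b^k)\in N_{E(r_k)}(z^k). \tag{2.4}$$

*Step 3.* Put
$$U_k=\{x:\langle a^k,x-x^k\rangle\le0\},\qquad C_{k+1}=U_k\cap W(x^k,T_k^F(x^k)),$$
$$V_k=\{y:\langle b^k,y-y^k\rangle\le0\},\qquad D_{k+1}=V_k\cap W(y^k,T_k^f(y^k)).$$
Increase $k$ by one and go to Step 1.

Step 2 is a problem in the span of at most four normal vectors. Step 1 is also finite-dimensional when $K$ is a ball or $\mathcal H$. In the setting of [2, Theorem 3.1], an iteration uses one resolvent of $F$ and two strongly convex programs for $f$, as in that paper.

**Algorithm 2.2.**

*Step 0.* Choose $x^0$ and $K$ as above, and set $j=1$.

*Step 1.* Run Algorithm 2.1 with $\varepsilon=1/j$. Find the first index $k_j$ such that $\|z^{k_j+i+1}-z^{k_j+i}\|\le1/j$ for $i=0,\dots,j$.

*Step 2.* Put $\hat z^j=(\hat x^j,\hat y^j)=z^{k_j}$. Increase $j$ by one and go to Step 1.

The next three lemmas are known.

**Lemma 2.3** (see [9, Lemma 2.12]). *Under $(B_1)$, $J_\beta$ is single-valued and firmly nonexpansive on all of $\mathcal H$. Its fixed point set is $S_h$, which is closed and convex.*

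**Lemma 2.4** (Minty's lemma, see [4]). *If $h$ satisfies (2.2), $x\in C$, and $h(y,x)\le0$ for all $y\in C$, then $x\in S_h$.*

Indeed, for $x_s=x+s(y-x)$ with $0<s<1$, convexity gives $0\le(1-s)h(x_s,x)+sh(x_s,y)\le sh(x_s,y)$. Now divide by $s$ and let $s\to0$.

**Lemma 2.5** (compare [2, Lemma 2.3]). *Under $(B_2)$, the points in (2.3) satisfy, for all $y\in C$,*
$$\|t-y\|^2\le\|u-y\|^2-(1-2\lambda c_1)\|u-v\|^2-(1-2\lambda c_2)\|v-t\|^2+2\lambda h(v,y).$$

To see this, add the optimality inequalities
$$\lambda[h(u,t)-h(u,v)]\ge\langle u-v,t-v\rangle,\qquad\lambda[h(v,y)-h(v,t)]\ge\langle u-t,y-t\rangle.$$
Then apply the Lipschitz-type condition to $(u,v,t)$ and expand the inner products.

The proof of Lemma 2.4 uses test points on segments issuing from $x$. A dense set need not meet a given segment, and a hemicontinuous mapping need not be locally bounded. Nevertheless, any dense set suffices for mappings.

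**Lemma 2.6.** *Let $A:C\to\mathcal H$ be pseudomonotone and hemicontinuous, and let $Q$ be dense in $C$. If $x\in C$ and $\langle A(q),x-q\rangle\le0$ for all $q\in Q$, then $\langle A(x),y-x\rangle\ge0$ for all $y\in C$.*

*Proof.* Write $a(u,z)=\langle A(u),z-u\rangle$. For $u,z\in C$, pseudomonotonicity gives
$$a(u,z)>0\ \Longrightarrow\ a(z,u)<0. \tag{2.5}$$
The set $\Omega=\{w\in C:a(w,x)>0\}$ is disjoint from $Q$. By Lemma 2.4 it is enough to show that $\Omega$ is empty. Suppose that $y\in\Omega$.

*Claim. For all $w\in\Omega$ and $\eta>0$ there are $w'\in\Omega$, $u\in C$ and $\tau>0$ such that*
$$\|w'-w\|<\eta,\qquad a(u,w')>0,\qquad\Big\|\frac{w'-u}{\tau}-(y-w')\Big\|<\eta. \tag{2.6}$$

Choose $\delta\in(0,1)$ so small that $b=w+\delta(x-w)$ satisfies $\|b-w\|<\eta/2$. Since $a(w,b)=\delta a(w,x)>0$, there is an open ball $V$ with center $b$ and radius less than $\eta/2$ on which $a(w,\cdot)>0$. For $q\in V\cap C$ we have $a(q,w)<0$ by (2.5), and $a(q,b)=(1-\delta)a(q,w)+\delta a(q,x)$. Hence
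$$q\in V\cap C,\quad a(q,b)\ge0\ \Longrightarrow\ q\in\Omega. \tag{2.7}$$

Take $c\in(0,1)$ with $b+c(y-b)\in V$. By density there is $p\in Q\cap V$ with
$$\Big\|\frac{p-b}{c}-(y-b)\Big\|<\frac\eta2 .$$
As $p\notin\Omega$, (2.7) gives $a(p,b)<0$. Put $q(s)=b+s(p-b)$. By hemicontinuity there is a largest $s_0\in[0,1]$ with $a(q(s_0),b)\ge0$, and $s_0<1$. By (2.7), $q(s_0)\in\Omega$. By hemicontinuity again, $w':=q(s_2)\in\Omega$ for some $s_2\in(s_0,1)$.

Take $s_1\in(s_0,s_2)$, and put $u=q(s_1)$ and $\tau=c(s_2-s_1)$. Then $0>a(u,b)=-s_1\langle A(u),p-b\rangle$, so
$$a(u,w')=(s_2-s_1)\langle A(u),p-b\rangle>0.$$
Since $(w'-u)/\tau=(p-b)/c$ and $\|w'-b\|<\eta/2$, the other two inequalities in (2.6) hold as well. This proves the claim.

The point $w^0=(x+y)/2$ satisfies $a(y,w^0)>0$. Thus $a(w^0,x)=-a(w^0,y)>0$, that is, $w^0\in\Omega$. Choose a closed ball $\mathcal B_0$ with center $w^0$ and radius $\rho_0>0$ on which $a(y,\cdot)>0$.

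Given $\mathcal B_{n-1}$, apply the claim to its center $w^{n-1}$ with $\eta=\min\{\rho_{n-1},1/n\}$, obtaining $w^n$, $u^n$ and $\tau_n$. The inequalities (2.6) are strict. So there is a closed ball $\mathcal B_n\subseteq\mathcal B_{n-1}$, with center $w^n$ and radius $\rho_n\in(0,1/n]$, such that
$$a(u^n,z)>0,\qquad\Big\|\frac{z-u^n}{\tau_n}-(y-z)\Big\|<\frac1n\qquad\forall z\in\mathcal B_n.$$

The centers converge to a point $z\in C$ lying in every $\mathcal B_n$. By (2.5), $\langle A(z),z-u^n\rangle>0$ for all $n$. Dividing by $\tau_n$ and letting $n\to\infty$ gives $a(z,y)\ge0$. But $z\in\mathcal B_0$, so $a(y,z)>0$. This contradicts (2.5). $\square$

**Lemma 2.7.** *Let $h$ satisfy one of $(B_1)$–$(B_3)$, with $S_h\neq\emptyset$.*

(a) *$S_h$ is closed and convex, and $S_h\subseteq W(x,T_k^h(x))$ for all $x\in\mathcal H$ and $k\ge0$.*

(b) *Let $k_j\ge0$ be integers and $x^{j,i}\in\mathcal H$. Suppose that for each fixed $i\ge0$, as $j\to\infty$,*
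$$x^{j,i}\rightharpoonup w\quad\text{and}\quad\|T^h_{k_j+i}(x^{j,i})-x^{j,i}\|\to0.$$
*Then $w\in S_h$.*

*Proof.* *Case $(B_1)$.* Part (a) follows from Lemma 2.3. Part (b) is the demiclosedness principle for the nonexpansive mapping $J_\beta$, applied with $i=0$.

*Case $(B_2)$.* Condition (2.2) holds. Pseudomonotonicity and Lemma 2.4 therefore give $S_h=\bigcap_{q\in C}L_h(q)$, which is closed and convex. For $p\in S_h$ we have $h(v,p)\le0$. Hence Lemma 2.5 and (2.1) yield
$$\|t-p\|^2\le\|x-p\|^2-\|x-u\|^2-(1-2\lambda c_1)\|u-v\|^2-(1-2\lambda c_2)\|v-t\|^2,$$
which proves (a).

Let $u^j,v^j,t^j$ be the points (2.3) for $x=x^{j,0}$. The last inequality shows that $x^{j,0}-u^j$, $u^j-v^j$ and $v^j-t^j$ tend to $0$. So $v^j\rightharpoonup w\in C$. For $y\in C$, Lemma 2.5 gives
$$2\lambda h(v^j,y)\ge\|t^j-y\|^2-\|u^j-y\|^2\to0.$$
Therefore $h(w,y)\ge0$.

*Case $(B_3)$.* We show that $S_h=\bigcap_nL_h(q^n)$. The inclusion $\subseteq$ is pseudomonotonicity. Conversely, let $x\in C$ satisfy $h(q^n,x)\le0$ for all $n$. Under (i), continuity and Lemma 2.4 give $x\in S_h$. Under (ii), $A$ is pseudomonotone, because
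$$\langle A(u),z-u\rangle\ge0\ \Rightarrow\ h(u,z)\ge0\ \Rightarrow\ h(z,u)\le0\ \Rightarrow\ \langle A(z),u-z\rangle\le0.$$
Moreover $\langle A(q^n),x-q^n\rangle\le0$ for all $n$. Lemma 2.6 then gives $h(x,y)\ge\langle A(x),y-x\rangle\ge0$ for all $y\in C$.

Part (a) now follows from (2.1). For (b), fix $n$. There is an $i<2^{n+1}$ such that $\nu(k_j+i)=n$ for infinitely many $j$. Along these $j$, the points $T^h_{k_j+i}(x^{j,i})\in L_h(q^n)$ converge weakly to $w$. Hence $w\in L_h(q^n)$. $\square$

## 3. Convergence theorems

We begin with the main result.

**Theorem 3.1.** *Let each of $F$ and $f$ satisfy one of $(B_1)$–$(B_3)$, and let $S_F$ and $S_f$ be nonempty. Then Algorithm 2.1 is well defined, and the following hold.*

(a) *Either $\|z^k\|\to\infty$, or $\{z^k\}$ converges strongly to a pair $(\bar x,\bar y)\in S_F\times S_f$ with*
$$\|\bar x-\bar y\|\le(1+\varepsilon)\operatorname{dist}(S_F,S_f).$$

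(b) *If $K$ is bounded, the second alternative holds.*

(c) *If $S_F\cap S_f\neq\emptyset$, then $x^k=y^k\to Pr_{S_F\cap S_f}(x^0)$, whether or not $K$ is bounded.*

We prove the theorem in four steps.

**Step 1.** *The algorithm is well defined, and for all $k$,*
$$S_F\subseteq C_k,\qquad S_f\subseteq D_k,\qquad r_{k-1}\le r_k\le(1+\varepsilon)d. \tag{3.1}$$

*Proof of Step 1.* We use induction. The inclusions hold for $k=0$. If they hold for $k$, then $\ell_k\le d$. The rule for $r_k$ gives the inequalities in (3.1), and also shows that
$$\text{either}\quad r_k=\ell_k=0\quad\text{or}\quad\ell_k<r_k. \tag{3.2}$$

If $\ell_k<r_k$, then $C_k\times D_k$ meets the interior of $E(r_k)$. So $z^k$ exists, and the sum rule for normal cones gives (2.4).

If $r_k=\ell_k=0$, then $\operatorname{dist}(C_k,D_k)=0$. Both sets are cylinders over polyhedra in the span of their normals, so they intersect. Then $x^k=y^k=Pr_{C_k\cap D_k}(x^0)$. The polyhedral sum rule gives $2(x^0-x^k)=a^k+b^k$ with $a^k\in N_{C_k}(x^k)$ and $b^k\in N_{D_k}(x^k)$. The left side of (2.4) is then $\frac12(b^k-a^k,a^k-b^k)$. This vector is orthogonal to the subspace $E(0)$, so (2.4) holds.

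In both cases $C_k\subseteq U_k$ and $D_k\subseteq V_k$. With Lemma 2.7(a), this gives the inclusions for $k+1$.

**Step 2.** *There are $k_0$ and $r\le(1+\varepsilon)d$ such that, for all $k\ge k_0$, we have $r_k=r$ and*
$$\|z^{k+1}-z^0\|^2\ge\|z^k-z^0\|^2+\|z^{k+1}-z^k\|^2. \tag{3.3}$$

*Proof of Step 2.* Once $r_k$ is positive, each change multiplies it by at least $1+\varepsilon$. By (3.1) it changes only finitely often, so it equals some $r$ from an index $k_0$ on. For $k\ge k_0$ we have $z^{k+1}\in(U_k\times V_k)\cap E(r_k)$. Hence (2.4) gives
$$\langle z^0-z^k,z^{k+1}-z^k\rangle\le\langle a^k,x^{k+1}-x^k\rangle+\langle b^k,y^{k+1}-y^k\rangle\le0,$$
which is (3.3).

**Step 3.** *Statement (a) holds. In its second alternative the limit is $Pr_Z(z^0)$, where $Z=(S_F\times S_f)\cap E(r)$.*

*Proof of Step 3.* By (3.3), either $\|z^k\|\to\infty$, or $\{z^k\}$ is bounded and $\|z^{k+1}-z^k\|\to0$. Assume the latter. Since $x^{k+1}\in W(x^k,T_k^F(x^k))$, and similarly for $y^{k+1}$, we have for every $k\geq 0$
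$$\|T_k^F(x^k)-x^k\|\le2\|x^{k+1}-x^k\|,\qquad\|T_k^f(y^k)-y^k\|\le2\|y^{k+1}-y^k\|. \tag{3.4}$$

Let $z^{k_j}\rightharpoonup\bar z$. Then $z^{k_j+i}\rightharpoonup\bar z$ for every fixed $i$. By (3.4) and Lemma 2.7(b), $\bar z\in S_F\times S_f$. Since $E(r)$ is weakly closed, $\bar z\in Z$. Thus $Z$ is nonempty, closed and convex.

Put $z^*=Pr_Z(z^0)$. For $k\ge k_0$, the point $z^*$ lies in the set onto which $z^0$ is projected to obtain $z^k$. Therefore
$$\|\bar z-z^0\|\le\liminf_j\|z^{k_j}-z^0\|\le\limsup_j\|z^{k_j}-z^0\|\le\|z^*-z^0\|.$$
It follows that $\bar z=z^*$ and $\|z^{k_j}-z^0\|\to\|z^*-z^0\|$, whence $z^{k_j}\to z^*$. This applies to every weakly convergent subsequence, so $z^k\to z^*$.

**Step 4.** *Statements (b) and (c) hold.*

*Proof of Step 4.* If $K$ is bounded, then $K\cap C_k$ is weakly compact. So $\ell_k$ is attained at a pair $(x,y)$ with $x\in K$. By (3.2) this pair belongs to $(C_k\times D_k)\cap E(r_k)$. Hence
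$$\|z^k-z^0\|\le2\sup_{x\in K}\|x-x^0\|+(1+\varepsilon)d\quad\forall k, \tag{3.5}$$
and (b) follows from (a).

If $S_F\cap S_f\ne\emptyset$, then $d=0$. So $r_k=0$ and $x^k=y^k$ for all $k$. With $p=Pr_{S_F\cap S_f}(x^0)$ we have
$$\|x^k-x^0\|\le\|p-x^0\|\quad\forall k. \tag{3.6}$$
Step 3 now gives (c). $\square$

By (3.1), a positive value of $r_k$ certifies that (1.1) has no solution. In case (b), the midpoint $(\bar x+\bar y)/2$ minimizes $\max\{\operatorname{dist}(\cdot,S_F),\operatorname{dist}(\cdot,S_f)\}$ up to the factor $1+\varepsilon$, since the infimum of this function is $d/2$.

Next we let $\varepsilon$ tend to zero.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, suppose that $K$ is bounded or $S_F\cap S_f\ne\emptyset$. Then Algorithm 2.2 is well defined, and the following hold.*

(a) *$\{\hat z^j\}$ is bounded and all its weak cluster points are best pairs. In particular, it converges weakly if the best pair is unique.*

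(b) *$\hat x^j-\hat y^j$ converges strongly to the element of least norm of $S_F-S_f$.*

(c) *If $S_F\cap S_f\ne\emptyset$, then $\hat x^j=\hat y^j\to Pr_{S_F\cap S_f}(x^0)$.*

*Proof.* Every run converges by Theorem 3.1, so $k_j$ exists. Boundedness follows from (3.5) or (3.6).

Let $z^{j,i}$ be the iterate with index $k_j+i$ in run $j$. For $j\ge i$ we have $\|z^{j,i}-\hat z^j\|\le i/j$, and the residuals (3.4) at $z^{j,i}$ are at most $2/j$. By Lemma 2.7(b), every weak cluster point of $\{\hat z^j\}$ lies in $S_F\times S_f$. Since
$$\|\hat x^j-\hat y^j\|\le(1+1/j)d, \tag{3.7}$$
every such point is a best pair. This proves (a).

The convex set $S_F-S_f$ therefore has an element $v$ of least norm $d$, and this element is unique. By (a), $\hat x^j-\hat y^j\rightharpoonup v$, and (3.7) makes the convergence strong. Finally, (c) follows from (a) and (3.6), as in Step 3 above. $\square$

We now show that the restrictions in these two theorems cannot be removed by choosing another method. Let $\mathcal H=\mathcal H_0\times\mathbb R\times\mathbb R$, with points $(s,\eta,t)$. Let
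$$C=M\times[0,3]\times[0,1],$$
where $M\subseteq\mathcal H_0$ is nonempty, closed and convex. A *test problem* on $C$ is a pair
$$F(x,y)=\varphi(y)-\varphi(x),\qquad f\big((s,\eta,t),(s',\eta',t')\big)=\eta'-\eta,$$
where $\varphi:\mathcal H\to[0,\infty)$ is convex, $1$-Lipschitz and has a zero in $C$. These bifunctions meet the requirements of [2, Theorem 3.1], except possibly for the existence of a common solution. Here $S_F=\{x\in C:\varphi(x)=0\}$ and $S_f=C\cap\{\eta=0\}$.

A *method* is a deterministic procedure which knows $C$ and $f$. At step $n$ it asks one question about $\varphi$, chosen from the earlier answers, and then outputs a pair $(x^n,y^n)$. It may ask for:

- (Q1) $\varphi(u)$ and $\partial\varphi(u)$, for any $u\in C$;
- (Q2) $J_\beta(u)=\operatorname{argmin}\{\beta\varphi(y)+\frac12\|y-u\|^2:y\in C\}$, for any $u\in\mathcal H$ and $\beta>0$;
- (Q3) $Pr_{L_F(q)}(u)$, for any $q\in C$ and $u\in\mathcal H$.

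Memory and computation are unrestricted. Asking finitely many questions per output reduces to this case by repeating outputs. The algorithms of [2] and of this paper are methods in this sense.

Let $\psi_1\le\psi_2\le\cdots$ be continuous convex functions from $M$ to $[0,3]$, with limit $\psi_\infty$. For $1\le j\le\infty$ put
$$P_j=\{(s,\eta,t)\in C:\eta\ge\psi_j(s)\}.$$
A test problem has *type $j$* if $S_F=P_j\cap\{t=\tau\}$ for some $\tau\in[0,1]$. Its best pairs are then
$$\big((s,\psi_j(s),\tau),(s,0,\tau)\big),\qquad s\in\operatorname{argmin}_M\psi_j. \tag{3.8}$$

**Lemma 3.3.** *Fix a method and sets $O_j\subseteq\mathcal H_0$, and let $s^n$ denote the $\mathcal H_0$-component of $x^n$. Suppose that on every problem of finite type $j$ we have $s^n\in O_j$ for all large $n$. Then on some problem of type $\infty$ there are indices $n_1<n_2<\cdots$ with $s^{n_j}\in O_j$ for all $j$.*

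*Proof.* We build $\varphi$ while answering the questions. The *critical point* of a question, for a given function, is $u$ in (Q1), $J_\beta(u)$ in (Q2), and $q$ in (Q3). Start with $\varphi_0=0$, $I_0=[0,1]$ and a counter $j=1$.

At step $n$, let $p$ be the critical point of the $n$th question for $\varphi_{n-1}$. Choose a closed interval $I_n\subseteq I_{n-1}$, of length in $(0,1/n]$, which does not contain the last coordinate of $p$. Put
$$X_n=P_j\cap\{t\in I_n\},\qquad\varphi_n=\max\{\varphi_{n-1},\ \gamma_n\operatorname{dist}(\cdot,X_n)\},$$
where $\gamma_n\in(0,1]$ is chosen below. Let $p^n$ be the critical point for $\varphi_n$. In (Q1) and (Q3), $p^n=p$. In (Q2), strong convexity and $0\le\varphi_n-\varphi_{n-1}\le\gamma_n\operatorname{dist}(\cdot,X_n)$ give
$$\|p^n-p\|^2\le2\beta\gamma_n\operatorname{dist}(p,X_n).$$

We may thus take $\gamma_n$ so small that both of the following hold.

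- (i) $p^n\notin X_n$, so that $\theta_n:=\varphi_n(p^n)>0$.
- (ii) For every $i<n$, we have $\gamma_n\operatorname{dist}(\cdot,X_n)\le\theta_i/2$ at $p^i$, and also at the point returned at step $i$ if that question was (Q3).

Answer the question according to $\varphi_n$. If the resulting output has $s^n\in O_j$, set $n_j=n$ and increase $j$ by one.

The sets $X_n$ decrease and have a common point. So $\varphi=\sup_n\varphi_n$ is finite, convex and $1$-Lipschitz, and its zero set is $\bigcap_nX_n$.

All answers are correct for $\varphi$. Indeed, $\varphi=\max\{\varphi_i,\chi_i\}$, where $\chi_i=\sup_{n>i}\gamma_n\operatorname{dist}(\cdot,X_n)$ is $1$-Lipschitz and $\chi_i(p^i)\le\theta_i/2$. Hence $\varphi=\varphi_i$ near $p^i$, which settles (Q1). It also settles (Q2), because a local minimizer of a convex program is global. In (Q3) we have $\varphi(q)=\theta_i$. The set $C\cap\{\varphi\le\theta_i\}$ lies in $C\cap\{\varphi_i\le\theta_i\}$ and, by (ii), contains the returned point. So the projection is unchanged.

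If the counter stopped at a value $j$, then $\varphi$ would have type $j$ while $s^n\notin O_j$ for all large $n$. This contradicts the hypothesis. Hence all $n_j$ are defined, and $\varphi$ has type $\infty$. $\square$

**Theorem 3.4.** *For methods and test problems as defined above, the following hold.*

(a) *On the box $C=[-1,1]\times[0,3]\times[0,1]$, no method converges to a best pair for every test problem.*

(b) *Let $M$ be the closed unit ball of $\ell^2$. No method converges strongly to the best pair for every test problem whose best pair is unique.*

(c) *Let $C=[0,\infty)\times[0,3]\times[0,1]$. If a method converges to a common solution for every test problem which has one, then its output is unbounded for some test problem which has a best pair.*

*Proof.* (a) Suppose that such a method exists. Put
$$\psi_j(s)=2-4^{-j}\big(2+(-1)^js\big).$$
Then $\psi_j\le2-4^{-j}\le\psi_{j+1}$, and the only minimizer of $\psi_j$ is $(-1)^j$. By (3.8), Lemma 3.3 applies with $O_j=\{s:|s-(-1)^j|<1/2\}$. It yields a test problem on which $\{s^n\}$ diverges, a contradiction.

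(b) Suppose that such a method exists. Put
$$\psi_j(s)=2+\sum_{i<j}4^{-i}|s_i|-4^{-j}(2+s_j).$$
These functions take values in $[0,3]$ on $M$, and
$$\psi_{j+1}(s)-\psi_j(s)=4^{-j}(2+s_j+|s_j|)-4^{-j-1}(2+s_{j+1})>0.$$
The only minimizer of $\psi_j$ is the $j$th unit vector. The only minimizer of $\psi_\infty(s)=2+\sum_i4^{-i}|s_i|$ is $0$. Lemma 3.3, with $O_j=\{s:\|s\|>1/2\}$, gives a problem of type $\infty$ on which $s^n\not\to0$. This contradicts (3.8).

(c) Put $\psi_j(s)=\max\{1-s/j,0\}$, so that $\psi_\infty=1$. A problem of finite type $j$ has common solutions, and all of them satisfy $s\ge j$. Lemma 3.3, with $O_j=(j-1,\infty)$, gives a problem of type $\infty$ on which the output is unbounded. This problem has best pairs by (3.8). $\square$

## 4. Applications to variational inequalities

For a mapping $G:C\to\mathcal H$, let $SVI(G,C)$ be the solution set of
$$\text{Find } x^*\in C\text{ such that }\langle G(x^*),x-x^*\rangle\ge0\quad\forall x\in C.\qquad VI(G,C)$$
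Given two mappings $G$ and $H$, put $F(x,y)=\langle G(x),y-x\rangle$ and $f(x,y)=\langle H(x),y-x\rangle$. With the mappings attached to $(B_3)$, Algorithm 2.1 takes the following form.

*Step 0.* Choose $x^0$, $\varepsilon$ and $K\supseteq SVI(G,C)$ as in Algorithm 2.1, and a dense sequence $\{q^n\}$ in $C$.

*Step 1.* Compute $r_k$, $(x^k,y^k)$, $U_k$ and $V_k$ as in Algorithm 2.1.

*Step 2.* With $q=q^{\nu(k)}$, let $t^k$ be the projection of $x^k$ onto $\{x\in C:\langle G(q),x-q\rangle\le0\}$. Let $w^k$ be the projection of $y^k$ onto $\{y\in C:\langle H(q),y-q\rangle\le0\}$.

*Step 3.* Put $C_{k+1}=U_k\cap W(x^k,t^k)$ and $D_{k+1}=V_k\cap W(y^k,w^k)$. Increase $k$ by one and go to Step 1.

Each iteration evaluates $G$ and $H$ once, with no resolvent and no linesearch. The scheme runs through a dense sequence, so it may be slow.

**Theorem 4.1.** *Let $C$ be separable. Let $G$ and $H$ be pseudomonotone and hemicontinuous, with $SVI(G,C)$ and $SVI(H,C)$ nonempty.*

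(a) *If the two problems have a common solution, then $x^k=y^k\to Pr_{SVI(G,C)\cap SVI(H,C)}(x^0)$.*

(b) *If $K$ is bounded, then $x^k\to\bar x\in SVI(G,C)$ and $y^k\to\bar y\in SVI(H,C)$, with*
$$\|\bar x-\bar y\|\le(1+\varepsilon)\operatorname{dist}\big(SVI(G,C),SVI(H,C)\big).$$

*Proof.* Both bifunctions satisfy $(B_3)$(ii), so Theorem 3.1 applies. $\square$

**Remark 4.2.** Hemicontinuity is strictly weaker than the usual assumptions, even for monotone mappings. In $\ell^2$ let
$$C=\Big\{x\ge0:\sum_nnx_n\le1\Big\},\qquad G(x)_n=n^2\max\{nx_n-\tfrac12,0\}.$$
Each coordinate function is nondecreasing, so $G$ is monotone. On any segment in $C$, all but at most two coordinates of $G$ vanish identically, so $G$ is hemicontinuous. The point $0$ solves $VI(G,C)$. For the unit vectors $e_n$ we have $e_n/n\to0$, whereas
$$\|G(e_n/n)\|=n^2/2,\qquad F(e_n/n,0)=-n/2,\qquad F(0,e_n/n)=0.$$
Thus $G$ is unbounded near a solution, $F(\cdot,0)$ is not continuous, and $F$ is not of Lipschitz type.
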